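\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\Rc}{R_{\mathrm{cut}}}

\title{Broadcast Function Computation with Complementary Side Information:
A Cut-Set Dichotomy and Some Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder observes two finite sources $X,Y$ and sends one message to two
decoders, which hold $X$ and $Y$ and want $f(X,Y)$ and $g(X,Y)$ respectively.
Ravi and Dey showed that the cut-set bound is achievable for compatible
functions and for binary sources. We prove that the bound is achievable for
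every distribution with a given support if and only if the functions are
compatible or one decoder needs no message. This dichotomy extends to any
number of receivers, provided that no source is missing at two of them. We then
give a semidefinite converse, and find the optimal rate for two classes of
problems in which it can exceed the cut-set bound. One class contains all
problems with ternary sources that are symmetric in the two decoders. For the
AND/OR problem with independent uniform $q$-ary sources we obtain a closed form.
It equals $4/9$ bit in the case $q=3$, which Sun and Jafar left open, and its
ratio to the cut-set bound tends to two as $q$ grows. The results hold for
vanishing error, and for zero error with variable length codes.
\end{abstract}

\section{Introduction}

We study a network with one encoder and two decoders. The encoder sees $n$
independent copies of a pair $(X,Y)$ and broadcasts a message. Decoder~1 knows
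$X^n$ and must compute $Z_1=f(X,Y)$ for every copy. Decoder~2 knows $Y^n$ and
must compute $Z_2=g(X,Y)$ for every copy. The optimal rate $R^*$ is at least the
cut-set bound
\[
 \Rc=\max\{H(Z_1|X),H(Z_2|Y)\}.
\]
Serving the decoders separately shows that $R^*\le 2\Rc$.

Ravi and Dey \cite{RD} proved that $\Rc$ is achievable with zero error for
complementary delivery, where every receiver wants all the sources it lacks.
For other functions they proved, under $\epsilon$-error, that $R^*=\Rc$ if the
functions are \emph{compatible} or the sources are binary
\cite[Theorem~3(i)]{RD}. They also gave a single letter achievable rate $R_I$;
see \cite{RD2} for related work on relay networks.

Sun and Jafar \cite{SJ} considered arbitrarily dependent demands and side
information, and showed that the zero error and $\epsilon$-error rates agree.
Their general converse reduces to $\Rc$ in the present network. They showed it
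to be loose for certain matching problems, whose demands are not functions of
$(X,Y)$. They also posed a ternary AND/OR problem, which does belong to the
present network, as an open question \cite[Section~2.4.4]{SJ}. Recently Malak,
Kumar and Deylam Salehi \cite{MKS} gave graph based schemes and multi-letter and
genie-aided converses for many users, recovering the two cases of \cite{RD}.
For the related Heegard--Berger problem \cite{HB}, the solved cases include
degraded reconstruction sets \cite{BZ} and products of two degraded sources
\cite{Wat}.

We first turn the sufficient condition of \cite{RD} into a characterization.
For a fixed support, $R^*=\Rc$ for all distributions exactly when the functions
are compatible or one decoder needs no message. We prove this for any number of
receivers that lack pairwise disjoint sets of sources. It is a dichotomy in the
spirit of Han and Kobayashi's for distributed encoding \cite{HK}.

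Next we address the rate above the cut-set bound, for two decoders. We give an
explicit lower bound for all functions and distributions, and prove $R^*=R_I$
for two classes. The first contains both cases of \cite{RD} and puts no
condition on the probabilities. The second requires symmetry between the
decoders, and contains all symmetric ternary problems. Finally we solve the
problem of \cite{SJ} and its $q$-ary version. We do not determine $R^*$ for all
functions.

Our main converse uses the multiplicativity of a semidefinite program, an idea
due to Feige and Lov\'asz \cite{FL} for two-prover games; see also \cite{LM}.
Hellinger affinities between distributions of strategies, which we use to
describe the achievable rate, appear in the work of Barak et al.\ on such games
\cite{BHHRRS}. The two sides are matched here by a matrix completion.

Section~\ref{sec:def} contains the model and definitions.
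Section~\ref{sec:res} states the results, and Section~\ref{sec:proofs} proves
them.

\section{Problem formulation and definitions}\label{sec:def}

All alphabets are finite, logarithms are to base two, and $h$ is the binary
entropy function.

\subsection{Problem formulation: two decoders}

An \emph{instance} is a triple $\Pi=(p,f,g)$, where $p$ is the pmf of $(X,Y)$.
Points of the support $\cS$ are called \emph{cells}. Symbols of zero probability
are discarded. A code of length $n$ maps $(X^n,Y^n)$ to a message $M$. The
decoders estimate $Z_1^n$ from $(M,X^n)$ and $Z_2^n$ from $(M,Y^n)$.

Let $R_0^*$ be the infimum of the expected number of bits per source symbol over
prefix free codes that never err. Let $R^*_\epsilon$ be the infimum of the rates
of sequences of fixed length codes whose block error probability tends to zero.
These are equal \cite[Theorem~1]{SJ}. Indeed, the encoder can foresee an error,
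flag it, and send the sources uncoded. In the other direction one repeats a zero
error code and applies the law of large numbers. We write $R^*$ for the common
value. All converses below are proved for zero error codes, whose rate $R$
satisfies $nR\ge H(M)$.

The product $\Pi'\times\Pi''$ has independent sources $(X',Y')$ and $(X'',Y'')$,
and each decoder wants both of its functions. An instance is \emph{symmetric}
if, after renaming symbols, $X$ and $Y$ have the same alphabet, $p(x,y)=p(y,x)$
and $g(x,y)=f(y,x)$.

\begin{example}\label{ex}
In the $q$-ary AND/OR problem, $X$ and $Y$ are independent and uniform on
$\{0,\dots,q-1\}$, and
\[
 Z_1=\mathbf 1\{(X,Y)\ne(0,0)\},\qquad Z_2=\mathbf 1\{(X,Y)=(1,1)\}.
\]
Exchange the symbols $0,1$ of $Y$ and complement $Z_1$. The functions become
\begin{equation}\label{eq:andor}
 f(x,y)=\mathbf 1\{(x,y)=(0,1)\},\qquad g(x,y)=\mathbf 1\{(x,y)=(1,0)\},
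\end{equation}
so the instance is symmetric. The question in \cite{SJ} is the case $q=3$.
\end{example}

\subsection{Problem formulation: many receivers}

The encoder observes i.i.d.\ copies of $S=(X_1,\dots,X_K)$, with pmf $p$ and
support $\cS$. Receiver $i$ lacks the sources indexed by a set $D_i$. It holds
$T_i=(X_k:k\notin D_i)$ and wants $Z_i=f_i(S)$. The rate $R^*$ is defined as
above, the same argument showing that the two error criteria agree. We put
\[
 A_i=(T_i,Z_i),\qquad \Rc=\max_i H(Z_i|T_i).
\]
Two decoders correspond to $S=(X,Y)$, $D_1=\{2\}$ and $D_2=\{1\}$. In that case
we write $A=(X,Z_1)$ and $B=(Y,Z_2)$.

\subsection{Graph theoretic definitions}

Two points of $\cS$ form an \emph{$i$-edge} if they give the same $T_i$ and
different $Z_i$. Let $\mathcal G$ be the graph on $\cS$ with all these edges.
For two decoders it is the modified rook's graph of \cite{RD}. Receiver $i$ is
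\emph{active} if an $i$-edge exists, that is, if $H(Z_i|T_i)>0$.

\begin{definition}
Let $J$ be a set of receivers. Link two points of $\cS$ if they give the same
$A_i$ for some $i\in J$. The connected components of this relation are the
\emph{blocks} of $J$, and $C$ denotes the block containing $S$. The set $J$ is
\emph{compatible} if no block contains an $i$-edge with $i\in J$; equivalently,
$H(Z_i|T_i,C)=0$ for all $i\in J$.
\end{definition}

Thus $C$ is the G\'acs--K\"orner common part \cite{GK} of the $A_i$, $i\in J$,
and is a function of each of them. These notions depend on $p$ only through
$\cS$.

For two decoders, blocks always refer to $J=\{1,2\}$. In \cite{RD}, $f,g$ are
called compatible if some single function, demanded by both decoders, produces
the same graph $\mathcal G$. This agrees with our definition. Such a function is
constant on blocks, so no block contains an edge. Conversely, if no block
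contains an edge, then $C$ is such a function.

\begin{definition}
In a two-decoder instance, row $x$ is \emph{active} if $f$ is not constant on
the cells $(x,\cdot)$. Column $y$ is \emph{active} if $g$ is not constant on the
cells $(\cdot,y)$. The instance is \emph{one-sided} if it has no active row or
no active column. It is \emph{simple} if it has at most one active row and at
most one active column. For a block $c$, we write $\Pi_c$ for the instance
obtained by conditioning on $C=c$.
\end{definition}

We use the achievability result \cite[Theorem~3(ii)]{RD}:\footnote{We do not use
the lower bound $R_O$ stated there. As printed it is a maximum over an
unconstrained variable $V$, and $V=(X,Y)$ can make it positive for constant
functions.}
\begin{equation}\label{eq:RI}
 R^*\le R_I:=\min_{p(u|x,y)}\max\{I(U;Y|X),\,I(U;X|Y)\},
\end{equation}
where $U$ is a random independent set of $\mathcal G$ that contains $(X,Y)$.

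\section{Main results}\label{sec:res}

We begin with the dichotomy. Part (i) is the argument of \cite{RD} for many
receivers (see also \cite{MKS}); parts (ii) and (iii) are the converses.

\begin{theorem}\label{thm:dich}
Consider any number of receivers with arbitrary functions.
\begin{enumerate}[(i)]
\item If the active receivers form a compatible set, then $R^*=\Rc$.
\item If $R^*=\Rc$, then the receivers with $H(Z_i|T_i)=\Rc$ form a compatible
set.
\item Suppose that the sets $D_i$ are pairwise disjoint. Then $R^*=\Rc$ for
every pmf with support $\cS$ if and only if the active receivers form a
compatible set.
\end{enumerate}
\end{theorem}

A single receiver is always compatible. So for two decoders the cut-set bound is
tight for all pmfs with support $\cS$ exactly when $f,g$ are compatible or a
decoder is inactive. For an individual pmf with $H(Z_1|X)=H(Z_2|Y)$, it is tight
exactly when $f,g$ are compatible.

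The remaining results concern two decoders. Let $\rho_c$ be the maximal
correlation of $A$ and $B$ given $C=c$, taken to be zero if either is constant.
Define
\[
 \Delta_1=-\E\log\big(\rho_C+(1-\rho_C)\,p(Z_1|X,C)\big),\qquad
 \Delta_2=-\E\log\big(\rho_C+(1-\rho_C)\,p(Z_2|Y,C)\big).
\]

\begin{theorem}\label{thm:gap}
Every two-decoder instance satisfies
\[
 R^*\ge\tfrac12\big[H(Z_1|X)+H(Z_2|Y)+\Delta_1+\Delta_2\big].
\]
Moreover, $\Delta_1+\Delta_2>0$ if and only if $f,g$ are not compatible.
\end{theorem}

We now give cases in which the optimal rate is known exactly.

\begin{theorem}\label{thm:exact}
A two-decoder instance $\Pi$ has $R^*=R_I$ under each of the following
conditions.
\begin{enumerate}[(i)]
\item Every $\Pi_c$ is one-sided.
\item $\Pi$ is symmetric, and every $\Pi_c$ is one-sided or simple.
\item $\Pi$ is symmetric, and the sources are ternary.
\end{enumerate}
\end{theorem}

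Part (i) covers compatible functions. It covers binary sources, for which an
incompatible graph has only one edge \cite{RD}. It also covers any $g$ when $f$
depends on $y$ alone, since $Z_1$ is then constant on blocks. If the same
decoder is inactive in all the $\Pi_c$, part (i) is essentially a case of
\cite[Theorem~1]{BZ}. Here that decoder may change from block to block. Part
(ii) allows both decoders to remain active within a block, and part (iii) is a
consequence of it.

\begin{theorem}\label{thm:andor}
For the AND/OR problem of Example~\ref{ex} with $q\ge3$,
\begin{equation}\label{eq:rate}
 R^*=\frac1{q^2}\left[q\,h\Big(\frac1q\Big)
 +(2q-2)\,h\Big(\frac1{2q-2}\Big)-2\right].
\end{equation}
In particular, $R^*=4/9$ for $q=3$.
\end{theorem}

Here $\Rc=h(1/q)/q$, which is about $0.306$ for $q=3$. In the normalization of
\cite{SJ}, the ternary problem has capacity
$H(Z_1,Z_2)/R^*=\frac92\log3-\frac74\log7$. Since $m\,h(1/m)=\log m+O(1)$, we
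have $R^*/\Rc\to2$ as $q\to\infty$. So the bound $R^*\le2\Rc$ has the best
possible constant, even for Boolean functions of independent uniform sources.

\section{Proofs of the results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:dich}}

\emph{Proof of part (i):} Let $J$ be the set of active receivers; we may assume
it is nonempty. Slepian--Wolf binning delivers $C^n$ to all of them at any rate
above $\max_{i\in J}H(C|T_i)$. This is at most $\Rc$, because $C$ is a function
of $(T_i,Z_i)$. By compatibility, receiver $i$ then computes $Z_i^n$.\qed

For part (ii) we use a stable form of the double Markov property of the common
part. Related single letter arguments appear in \cite{PP}.

\begin{lemma}\label{lem:stable}
Fix $p$ and a nonempty set $J$. For every $\gamma>0$ there is
$\Lambda<\infty$ such that every random variable $V$ satisfies
\[
 I(V;S|C)\le\gamma+\Lambda\sum_{i\in J}I(V;S|A_i).
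\]
\end{lemma}

\begin{proof}
For a pmf $\pi$ on $\cS$ and a function $L$ of $S$, put
$d_L(\pi)=D(\pi\|p)-D(\pi_L\|p_L)$. This is continuous and nonnegative, and it
vanishes exactly when $\pi/p$ is a function of $L$. If all $d_{A_i}(\pi)$,
$i\in J$, vanish, then $\pi/p$ is constant on blocks, so $d_C(\pi)=0$. Hence
$\sum_i d_{A_i}$ is bounded away from zero on the compact set
$\{d_C\ge\gamma\}$. As $d_C$ is bounded, we get
$d_C\le\gamma+\Lambda\sum_i d_{A_i}$ for some $\Lambda$. Now average over
$\pi=p_{S|V=v}$, using $I(V;S|L)=\E\,d_L(p_{S|V})$.
\end{proof}

\emph{Proof of part (ii):} Let $J=\{i:H(Z_i|T_i)=\Rc\}$, and take a zero error
code of rate at most $\Rc+\epsilon$. For $i\in J$, decodability gives
\[
 n(\Rc+\epsilon)\ge H(M|T_i^n)=n\Rc+H(M|A_i^n).
\]
Put $V_t=(M,S^{t-1},C_{t+1}^n)$. The source is memoryless, $M$ is a function of
$S^n$, and $C$ is a function of $A_i$. Therefore
\[
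 n\epsilon\ge H(M|A_i^n)
 =\sum_t I(M,S^{t-1},A_{i,t+1}^n;S_t|A_{i,t})
 \ge\sum_t I(V_t;S_t|A_{i,t}).
\]
The same expansion gives $H(M|C^n)=\sum_t I(V_t;S_t|C_t)$. For $j\in J$,
decodability and Lemma~\ref{lem:stable} now yield
\[
 nH(Z_j|T_j,C)\le H(M|C^n)\le n\gamma+n\Lambda|J|\epsilon .
\]
Let $\epsilon\to0$ and then $\gamma\to0$. We obtain $H(Z_j|T_j,C)=0$.\qed

For part (iii) we construct a pmf under which all active receivers attain
$\Rc$. In the next two lemmas the sets $D_i$ are pairwise disjoint. Write $s[i]$
for the coordinates of $s$ in $D_i$. Moving along an $i$-edge changes $s[i]$ and
preserves $s[j]$ for all $j\ne i$.

\begin{lemma}\label{lem:ind}
Let $v\in\cT\subseteq\cS$. There is an independent set $I\subseteq\cT$ with the
following property: whenever $\cT$ contains an $i$-edge, $I$ meets some $i$-edge
of $\cT$. We may prescribe whether or not $v\in I$.
\end{lemma}

\begin{proof}
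We use induction on $|\cT|$, the case $|\cT|=1$ being trivial. Pick
$u\in\cT\setminus\{v\}$. If deleting $u$ leaves an edge of every type present in
$\cT$, apply induction to $\cT\setminus\{u\}$.

Otherwise there is an $i$-edge $\{u,t\}$ of $\cT$ such that all $i$-edges of
$\cT$ contain $u$. Split $\cT$ into $\{s:s[i]=t[i]\}$ and its complement. An edge
between the parts is an $i$-edge, so it contains $u$. Its other end agrees with
$t$ both on and off $D_i$. Thus $\{u,t\}$ is the only edge between the parts.

Apply induction to the part containing $v$, with the given prescription. Then
apply it to the other part, prescribing its end of $\{u,t\}$ so that exactly one
of $u,t$ is chosen. The union of the two sets is independent and meets
$\{u,t\}$. Every other type of edge in $\cT$ occurs within a part, and so is met
as well.
\end{proof}

\begin{lemma}\label{lem:bal}
There is a pmf with support $\cS$ under which $H(Z_i|T_i)$ is the same for all
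active receivers.
\end{lemma}

\begin{proof}
Let $J$ be the set of active receivers, and take $I$ from Lemma~\ref{lem:ind}
with $\cT=\cS$. For $i\in J$, choose $s\in I$ on an $i$-edge and put
$\sigma_i=s[i]$. For $\theta\in[1,|\cS|+2]^J$ and $L>0$ define
\[
 \omega(s)=\prod_{i\in J:\,s[i]=\sigma_i}\theta_i,\qquad
 m(s)=\begin{cases}2^{L\omega(s)},&s\in I,\\ 1/\omega(s),&s\notin I,\end{cases}
 \qquad p(s)=\frac{m(s)}{m(\cS)}.
\]
Fix $i\in J$. Call the level sets of $T_i$ lines, and those of $A_i$ segments.
If $\ell(E)$ is the line containing the segment $E$, then
\[
 m(\cS)H(Z_i|T_i)=\sum_E m(E)\log\frac{m(\ell(E))}{m(E)}.
\]
We estimate this as $L\to\infty$, uniformly in $\theta$. A line missing $I$
contributes $O(1)$. If a line $\ell$ meets $I$, then $I\cap\ell$ lies in one
segment $E_0$, since $I$ is independent. That segment contributes at most
$m(\ell\setminus E_0)\log e=O(1)$. Every other segment $E\subset\ell$ contributes
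$L\,m(E)\max_{s\in I\cap\ell}\omega(s)+O(1)$. Hence, uniformly,
\[
 \frac{m(\cS)H(Z_i|T_i)}{L}\longrightarrow
 e_i(\theta):=\sum_t\max_s\frac{\omega(s)}{\omega(t)} .
\]
Here $t$ runs over the points joined to $I$ by an $i$-edge, and $s$ over the
ends in $I$ of the $i$-edges at $t$.

Every ratio is $\theta_i$, $1$ or $1/\theta_i$, and the edge defining $\sigma_i$
gives $\theta_i$. So $e_i\le|\cS|$ on the face $\theta_i=1$, and
$e_i\ge|\cS|+2$ on the opposite face. For large $L$, each continuous function
$m(\cS)H(Z_i|T_i)/L-|\cS|-1$ is therefore negative on the face $\theta_i=1$ and
positive on the opposite face. By the Poincar\'e--Miranda theorem \cite{Kul},
such functions have a common zero in the box.
\end{proof}

\emph{Proof of part (iii):} Sufficiency is part (i). For necessity, we may
assume that some receiver is active. Apply part (ii) to the pmf of
Lemma~\ref{lem:bal}.\qed

\subsection{Proof of Theorem~\ref{thm:gap}}

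Call a finite random variable $U$ \emph{admissible} if
$H(Z_1|U,X)=H(Z_2|U,Y)=0$. For $0\le\lambda\le1$ put
\[
 r_\lambda(\Pi)=\inf_{U\text{ admissible}}
 \big[\lambda I(U;Y|X)+(1-\lambda)I(U;X|Y)\big].
\]
We first reduce the problem to its blocks.

\begin{lemma}\label{lem:red}
Fix $\lambda$. Suppose that numbers $v_c$ satisfy
$r_\lambda(\Pi_{c_1}\times\dots\times\Pi_{c_n})\ge\sum_t v_{c_t}$ for every
finite sequence of blocks. Then
\begin{equation}\label{eq:red}
 R^*\ge\lambda H(C|X)+(1-\lambda)H(C|Y)+\E\,v_C .
\end{equation}
If the hypothesis holds with $v_c=r_\lambda(\Pi_c)$, then
$R^*\ge r_\lambda(\Pi)$.
\end{lemma}

\begin{proof}
In a zero error code both decoders learn $C^n$. Thus
\[
 H(M)\ge H(M|X^n)=nH(C|X)+I(M;Y^n|X^n,C^n),
\]
and likewise with $X,Y$ exchanged. Given $C^n=c^n$, the message is admissible
for $\Pi_{c_1}\times\dots\times\Pi_{c_n}$. Averaging the two bounds with weights
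$\lambda,1-\lambda$ gives \eqref{eq:red}.

If $U_c$ is admissible for $\Pi_c$ for each $c$, then $U=(C,U_C)$ is admissible
for $\Pi$. We have $I(U;Y|X)=H(C|X)+I(U_C;Y|X,C)$, and similarly for
$I(U;X|Y)$. So for $v_c=r_\lambda(\Pi_c)$ the right side of \eqref{eq:red} is at
least $r_\lambda(\Pi)$.
\end{proof}

Next we bound $r_{1/2}$ on products. Let $\cA$ and $\cB$ be the supports of $A$
and $B$. Their elements are called \emph{labels}. The label $(x,z_1)$ belongs to
row $x$, and $(y,z_2)$ belongs to column $y$.

\begin{definition}
A \emph{certificate} for $\Pi$ is a real positive semidefinite matrix
\begin{equation}\label{eq:cert}
 \begin{pmatrix}P&-W\\-W^T&Q\end{pmatrix},
\end{equation}
indexed by the disjoint union of $\cA$ and $\cB$, with two properties. First,
$P(a,a')=0$ for labels of different rows, and $Q(b,b')=0$ for labels of
different columns. Second, $W$ has nonnegative entries, and $W(A,B)>0$ almost
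surely. Its diagonal is then positive, and its \emph{value} is
\[
 \E\log\left[\frac{W(A,B)}{p(X,Y)}
 \sqrt{\frac{p(X)\,p(Y)}{P(A,A)\,Q(B,B)}}\,\right].
\]
\end{definition}

\begin{lemma}\label{lem:cert}
If instances $\Pi_1,\dots,\Pi_n$ have certificates of values $v_1,\dots,v_n$,
then $r_{1/2}(\Pi_1\times\dots\times\Pi_n)\ge\sum_t v_t$.
\end{lemma}

\begin{proof}
Changing the sign of both off-diagonal blocks in \eqref{eq:cert} preserves
positive semidefiniteness. Make this change in each certificate and take the
tensor product. It has the principal submatrix
\[
 \begin{pmatrix}\bigotimes_t P_t&\bigotimes_t W_t\\
 \bigotimes_t W_t^T&\bigotimes_t Q_t\end{pmatrix}.
\]
Changing the sign back gives a certificate for the product instance, of value
$\sum_t v_t$. So it suffices to treat one instance, with a certificate of value
$v$.

Let $U$ be admissible, and define
\[
 F_u(a)=\sqrt{p(u,a)/P(a,a)},\qquad G_u(b)=\sqrt{p(u,b)/Q(b,b)}.
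\]
For each $u$, at most one label $a$ of each row $x$ has $p(u,a)>0$, and then
$p(u,a)=p(u,x)$. Only diagonal terms survive in $F_u^TPF_u$, which therefore
equals $p(u)$. Likewise $G_u^TQG_u=p(u)$. Positive semidefiniteness gives
$F_u^TWG_u\le p(u)$.

Sum over $u$ and retain only the triples $(u,a,b)$ of positive probability. This
is allowed because all terms are nonnegative, and it gives
\[
 \E\left[\frac{W(A,B)}{p(U,X,Y)}
 \sqrt{\frac{p(U,X)\,p(U,Y)}{P(A,A)\,Q(B,B)}}\,\right]\le1 .
\]
By Jensen's inequality,
\[
 v\le\E\log\frac{p(U|X,Y)}{\sqrt{p(U|X)\,p(U|Y)}}
 =\tfrac12\big[I(U;Y|X)+I(U;X|Y)\big].\qedhere
\]
\end{proof}

\emph{Proof of Theorem~\ref{thm:gap}:} Work within one instance $\Pi_c$, and
write $\rho=\rho_c$. For real functions $F=F(A)$ and $G=G(B)$, the definition of
maximal correlation gives
\begin{align*}
 2\E[FG]&\le(\E F)^2+(\E G)^2+\rho(\operatorname{Var}F+\operatorname{Var}G)\\
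 &\le\Big(\rho\,\E F^2+(1-\rho)\,\E\big[\E[F|X]^2\big]\Big)
 +\Big(\rho\,\E G^2+(1-\rho)\,\E\big[\E[G|Y]^2\big]\Big).
\end{align*}
Let $P,Q$ be the matrices of the last two quadratic forms, and let $W$ be the
joint pmf of $(A,B)$. They form a certificate. For $a=(x,z_1)$,
\[
 P(a,a)=p(x)\,p(z_1|x)\big(\rho+(1-\rho)p(z_1|x)\big),
\]
and similarly for $Q$. The values $v_c$ of these certificates thus satisfy
\[
 2\,\E\,v_C=H(Z_1|X,C)+H(Z_2|Y,C)+\Delta_1+\Delta_2 .
\]
Now apply Lemmas~\ref{lem:cert} and \ref{lem:red} with $\lambda=1/2$. The bound
follows from $H(C|X)+H(Z_1|X,C)=H(Z_1|X)$ and its counterpart for decoder~2.

If $F(A)=G(B)$ throughout a block, then both are constant on it. Hence
$\rho_c<1$. So $\Delta_1,\Delta_2\ge0$ both vanish exactly when
$p(Z_1|X,C)=p(Z_2|Y,C)=1$ almost surely, which is compatibility.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

A \emph{rule} is a pair $u=(\alpha,\beta)$, where $\alpha$ assigns a value of
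$Z_1$ to each row and $\beta$ assigns a value of $Z_2$ to each column. It
\emph{serves} the cell $(x,y)$ if $\alpha(x)=f(x,y)$ and $\beta(y)=g(x,y)$. The
cells served by a rule form an independent set. A random independent set
containing $(X,Y)$ is admissible. An admissible variable determines a rule
serving $(X,Y)$. By data processing, we may use any of these three kinds of
variable in the definitions of $R_I$ and $r_\lambda$.

There are finitely many rules, and both conditional informations are convex in
$p(u|x,y)$. The minimax theorem gives $R_I=\max_\lambda r_\lambda$. The function
$r_\lambda$ is concave in $\lambda$, and for a symmetric instance
$r_\lambda=r_{1-\lambda}$. Hence
\begin{equation}\label{eq:minimax}
 R_I=\max_\lambda r_\lambda(\Pi),\qquad\text{and}\qquad
 R_I=r_{1/2}(\Pi)\ \text{ if $\Pi$ is symmetric.}
\end{equation}

The first lemma uses the Csisz\'ar sum identity, as does the converse in
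\cite{BZ}, together with functional representation \cite{EK}.

\begin{lemma}\label{lem:one}
If $\Pi'$ is one-sided, then for every $\Pi''$ and $\lambda$,
$r_\lambda(\Pi'\times\Pi'')\ge r_\lambda(\Pi')+r_\lambda(\Pi'')$.
\end{lemma}

\begin{proof}
By exchanging the decoders and $\lambda$ with $1-\lambda$, assume that $\Pi'$
has no active row. For any instance and any $V$, put
\[
 \Psi(V)=H(Z_2|Y)+I(V;X|B)+\lambda\big[I(V;Y)-I(V;X)\big].
\]
If $V$ is admissible, the first two terms sum to $I(V;X|Y)$. The bracket always
equals $I(V;Y|X)-I(V;X|Y)$. So for admissible $V$, $\Psi(V)$ is the objective in
$r_\lambda$. We claim more generally that
\begin{equation}\label{eq:repair}
 H(Z_1|V,X)=0\quad\Longrightarrow\quad\Psi(V)\ge r_\lambda .
\end{equation}
To see this, draw a table $T=(T_{v,y})$ with independent entries
$T_{v,y}\sim p(z_2|v,y)$, independently of everything else. Then overwrite the
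entry $T_{V,Y}$ by $Z_2$. The resulting table is independent of $(V,Y)$, and is
conditionally independent of $X$ given $(V,B)$. The variable $(V,T)$ is
admissible. Adjoining $T$ preserves $I(V;Y)$ and $I(V;X|B)$ and cannot decrease
$I(V;X)$. So $\Psi(V)\ge\Psi(V,T)\ge r_\lambda$.

Now let $U$ be admissible for the product, and put $V'=(U,Y'')$ and
$V''=(U,X')$. The hypothesis of \eqref{eq:repair} holds for $V''$ in $\Pi''$ by
admissibility. It holds for $V'$ in $\Pi'$ because $\Pi'$ has no active row.
Independence of the factors gives
\begin{align*}
 I(U;X'X''|B'B'')&=I(U,B'';X'|B')+I(U,X',B';X''|B'')\\
 &\ge I(V';X'|B')+I(V'';X''|B'').
\end{align*}
Adding and subtracting $I(U;X'Y'')$ gives
\[
 I(U;Y'Y'')-I(U;X'X'')
 =I(V';Y')-I(V';X')+I(V'';Y'')-I(V'';X'').
\]
Thus $\Psi(U)\ge\Psi(V')+\Psi(V'')$, each term being computed in its own
instance. Apply \eqref{eq:repair}.
\end{proof}

\emph{Proof of part (i):} By Lemma~\ref{lem:one}, the hypothesis of
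Lemma~\ref{lem:red} holds with $v_c=r_\lambda(\Pi_c)$ for every $\lambda$. So
$R^*\ge\max_\lambda r_\lambda(\Pi)=R_I$, and \eqref{eq:RI} gives equality.\qed

For part (ii) we show that a simple instance has a certificate of value at least
$r_{1/2}$. Given conditional pmfs $\mu(u|x)$ and $\nu(u|y)$ on rules, define on
the cells
\begin{equation}\label{eq:kappa}
 \kappa(x,y)=\sum_{u\text{ serves }(x,y)}\sqrt{\mu(u|x)\,\nu(u|y)} .
\end{equation}

\begin{lemma}\label{lem:opt}
Whenever $\kappa>0$ on $\cS$, we have $r_{1/2}(\Pi)\le-\E\log\kappa(X,Y)$.
Moreover, $\mu,\nu$ can be chosen so that $\kappa>0$ and, for every rule $u$ and
all real functions $F,G$,
\begin{equation}\label{eq:test}
 2\sum_{(x,y)\text{ served by }u}\frac{p(x,y)}{\kappa(x,y)}F(x)G(y)
 \le\E F(X)^2+\E G(Y)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $p(u|x,y)=\sqrt{\mu(u|x)\nu(u|y)}/\kappa(x,y)$ on the rules serving
$(x,y)$. Nonnegativity of divergence gives
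\[
 I(U;Y|X)\le\E\log\frac{p(U|X,Y)}{\mu(U|X)},\qquad
 I(U;X|Y)\le\E\log\frac{p(U|X,Y)}{\nu(U|Y)} .
\]
The average of the right sides is $-\E\log\kappa$.

Next choose $\mu,\nu$ to maximize the continuous function
$\prod_{\cS}\kappa(x,y)^{p(x,y)}$. The maximum is positive, as uniform $\mu,\nu$
show. Fix $u$. It suffices to prove \eqref{eq:test} for $F,G\ge0$. Add mass
$\epsilon F(x)^2$ to $\mu(u|x)$ and mass $\epsilon G(y)^2$ to $\nu(u|y)$, and
renormalize. By the Cauchy--Schwarz inequality,
$\sqrt{(\mu+\epsilon F^2)(\nu+\epsilon G^2)}\ge\sqrt{\mu\nu}+\epsilon FG$.
Maximality therefore implies, for all $\epsilon\ge0$,
\[
 \E\ln\frac{\kappa(X,Y)+\epsilon F(X)G(Y)\mathbf 1\{u\text{ serves }(X,Y)\}}
 {\sqrt{(1+\epsilon F(X)^2)(1+\epsilon G(Y)^2)}}\le\E\ln\kappa(X,Y).
\]
Equality holds at $\epsilon=0$, so the derivative of the left side there is
nonpositive. This is \eqref{eq:test}.
\end{proof}

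Condition \eqref{eq:test} gives a separate positive semidefinite matrix for each
rule. For a simple instance they can be combined into one certificate. The
method is completion by Schur complements, in the spirit of Parrott's theorem
\cite{Par}.

\begin{lemma}\label{lem:complete}
Let $\Pi$ be simple, and let $\kappa>0$ satisfy \eqref{eq:test} for every rule.
Then $\Pi$ has a certificate of value at least $-\E\log\kappa(X,Y)$.
\end{lemma}

\begin{proof}
Form the matrix \eqref{eq:cert} as follows. Let $P,Q$ be diagonal, with entry
$p(x)$ at each label of row $x$ and entry $p(y)$ at each label of column $y$.
Put $W(a,b)=p(x,y)/\kappa(x,y)$ if $a,b$ are the labels of a cell $(x,y)$, and
$W(a,b)=0$ otherwise. This has all the required properties except possibly
positive semidefiniteness.

Choose a row and a column such that no other row or column is active. Let
$\cA_0$ and $\cB_0$ be their sets of labels, and let $O$ be the set of all other
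labels. Listing $O$ first, write the matrix as
\[
 \begin{pmatrix}D&L\\L^T&E\end{pmatrix}.
\]
For $a\in\cA_0$ and $b\in\cB_0$, the set $O\cup\{a,b\}$ contains exactly one
label of each row and column, so it specifies a rule. By \eqref{eq:test}, the
principal submatrix on this set is positive semidefinite. It follows that
$D\succeq0$ and that every column of $L$ lies in the range of $D$. It also
follows that the Schur complement
\[
 \Sigma=E-L^TD^+L,
\]
where $D^+$ is the pseudoinverse, is positive semidefinite on every such pair
$\{a,b\}$. Thus $\Sigma$ has a nonnegative diagonal, and
$\Sigma(a,b)\ge-\sqrt{\Sigma(a,a)\Sigma(b,b)}$.

Put $w(a)=\sqrt{\Sigma(a,a)}$ on $\cA_0$ and $w(b)=-\sqrt{\Sigma(b,b)}$ on
$\cB_0$. Replace $E$ by
\[
 E'=L^TD^+L+ww^T .
\]
The new matrix is positive semidefinite, since its Schur complement is $ww^T$.
The change $E'-E=ww^T-\Sigma$ vanishes on the diagonal. Its entries within
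$\cA_0$ or within $\cB_0$ join labels of the same row or the same column, where
a certificate is unrestricted. Its entries on $\cA_0\times\cB_0$ are
nonpositive, so $W$ can only increase. We have obtained a certificate of value
at least $-\E\log\kappa$.
\end{proof}

\emph{Proof of part (ii):} By Lemmas~\ref{lem:opt} and \ref{lem:complete}, every
simple $\Pi_c$ has a certificate of value at least $r_{1/2}(\Pi_c)$. In a
product of block instances, remove the one-sided factors by Lemma~\ref{lem:one},
and apply Lemma~\ref{lem:cert} to the remaining factors. This gives
\[
 r_{1/2}(\Pi_{c_1}\times\dots\times\Pi_{c_n})\ge\sum_t r_{1/2}(\Pi_{c_t}).
\]
Lemma~\ref{lem:red} and \eqref{eq:minimax} give $R^*\ge r_{1/2}(\Pi)=R_I$, and
\eqref{eq:RI} gives equality.\qed

\emph{Proof of part (iii):} We show that every $\Pi_c$ is simple. By symmetry,
the cell $(x,y)$ has labels $(x,f(x,y))$ and $(y,f(y,x))$. Form a graph $\Gamma$
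on the pairs $(x,z)$ by joining these two pairs whenever $x\ne y$ and
$(x,y)\in\cS$. There is at most one edge for each of the three unordered pairs
of symbols. The two labels of a cell are equal or adjacent in $\Gamma$, so all
labels of a block lie in one component of $\Gamma$.

Suppose that row $x$ or column $x$ is active in $\Pi_c$. Then a path in $\Gamma$
joins two distinct vertices $(x,z)$ and $(x,z')$. Its edges project to a closed
trail in the triangle on the three symbols, so it uses all three edges. If
$y,y'$ are the other symbols, this means that
\[
 f(x,y)\ne f(x,y'),\qquad f(y,x)=f(y,y'),\qquad f(y',x)=f(y',y).
\]
At most one symbol $x$ has this property. So $\Pi_c$ is simple, and part (ii)
applies.\qed

\subsection{Proof of Theorem~\ref{thm:andor}}

We use the form \eqref{eq:andor}, in which only row $0$ and column $0$ are
active. Suppose that some $\kappa>0$ of the form \eqref{eq:kappa} satisfies
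\eqref{eq:test}. The message of a zero error code is admissible for the $n$-fold
product $\Pi^n$, so $H(M)\ge r_{1/2}(\Pi^n)$. Lemmas~\ref{lem:complete} and
\ref{lem:cert} then give $R^*\ge-\E\log\kappa$. The reverse inequality follows
from \eqref{eq:RI}, \eqref{eq:minimax} and Lemma~\ref{lem:opt}. It remains to
exhibit $\kappa$.

\emph{Choice of $\kappa$:} Denote by $00,01,10,11$ the four rules with these
values of $(\alpha(0),\beta(0))$ and with value $0$ on all other rows and
columns. Define acute angles by
\[
 \sin^2\phi_0=\frac1q,\qquad\sin^2\delta=\frac1{2q-2},\qquad
 \phi_1=2\delta,\qquad\phi_x=\delta\quad(x\ge2).
\]
They satisfy
\[
 \cos2\delta=\frac{q-2}{q-1},\qquad\sin2\delta=\frac{\sqrt{2q-3}}{q-1},\qquad
 \tan\delta=\frac1{\sqrt{2q-3}} .
\]
Take $\mu(00|x)=\cos^2\phi_x$, $\mu(11|x)=\sin^2\phi_x$ and $\nu=\mu$. Then
$\kappa$ is symmetric, and for $x,y\ge2$,
\begin{gather*}
 \kappa(0,0)=\cos^2\phi_0,\qquad\kappa(0,1)=\sin\phi_0\sin2\delta,\qquad
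 \kappa(0,y)=\cos\phi_0\cos\delta,\\
 \kappa(1,y)=\cos\delta,\qquad\kappa(1,1)=\kappa(x,y)=1 .
\end{gather*}
The product of $\kappa$ over all $q^2$ cells is
\[
 4\,\sin^2\phi_0\,(\cos^2\phi_0)^{q-1}\,\sin^2\delta\,(\cos^2\delta)^{2q-3}.
\]
Hence $-\E\log\kappa$ is the right side of \eqref{eq:rate}.

Let $N_u$ be the $q\times q$ matrix with entry $1/\kappa(x,y)$ at the cells
served by $u$, and zero elsewhere. Condition \eqref{eq:test} says that the
spectral norm of $N_u$ is at most $q$. Any rule serves a subset of the cells
served by one of our four rules, so only those need checking. We use the Schur
test: a nonnegative matrix $N$ has norm at most $q$ if $N\eta\le q\xi$ and
$N^T\xi\le q\eta$ for some positive vectors $\xi,\eta$.

\emph{Rule $00$:} It serves all cells except $(0,1)$ and $(1,0)$. The matrix is
symmetric, and we take $\xi_x=\eta_x=\cos\phi_x$. Rows $0$, $1$ and $x\ge2$ give
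respectively
\[
 \frac{q-1}{\cos\phi_0}=q\cos\phi_0,\qquad
 \cos2\delta+q-2=q\cos2\delta,\qquad
 \frac{1+\cos2\delta}{\cos\delta}+(q-2)\cos\delta=q\cos\delta .
\]

\emph{Rule $11$:} It serves $(0,1)$, $(1,0)$ and the cells with $x,y\ge1$. The
matrix is symmetric, and we take $\xi_x=\eta_x=\sin\phi_x$. The rows give
\[
 \frac1{\sin\phi_0}=q\sin\phi_0,\qquad
 \frac1{\sin2\delta}+\sin2\delta+(q-2)\tan\delta=q\sin2\delta,\qquad
 \frac{\sin2\delta}{\cos\delta}+(q-2)\sin\delta=q\sin\delta .
\]

\emph{Rules $10$ and $01$:} Their matrices are transposes, so consider $10$. It
serves $(0,1)$, the cells $(x,0)$ with $x\ge2$, and the cells with $x,y\ge1$.
Put
\[
 \zeta=2-\frac3{2q},\qquad
 \tau=\frac{q-2}{\cos^2\delta}=\frac{2(q-1)(q-2)}{2q-3}.
\]
Then $\tau/(q-1)\le1-1/(2q)$ and $1/\sin^22\delta=q-1-\tau/2$. For $x,y\ge2$ take
\[
 \xi_1=\cos\delta,\quad\xi_x=1,\quad\eta_1=\zeta\cos\delta,\quad
 \eta_y=\frac{q-1}q,\quad\xi_0=\frac{\eta_1}{q\,\kappa(0,1)},\quad
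 \eta_0=\frac{q-2}{q\,\kappa(2,0)} .
\]
The test holds with equality in row $0$, column $0$ and the columns $y\ge2$. In
row $1$, the rows $x\ge2$ and column $1$ we have
\begin{align*}
 (N_{10}\eta)_1&=\Big(\zeta+\frac{\tau(q-1)}q\Big)\cos\delta
 \le\Big(q-\frac1{2q}\Big)\cos\delta\le q\xi_1,\\
 (N_{10}\eta)_x&=\frac{\tau}{q-1}+\zeta+\frac{(q-2)(q-1)}q\le q=q\xi_x,\\
 (N_{10}^T\xi)_1&=\Big(q-1-\frac\tau2\Big)\eta_1+(1+\tau)\cos\delta .
\end{align*}
The last quantity is at most $q\eta_1$ if and only if
$1+\tau\le\zeta(1+\tau/2)$, that is, $1+\tau/2\le2q/3$. This holds because
$1+\tau/2\le(q+1)/2$ and $q\ge3$.

So \eqref{eq:test} holds for every rule, which proves \eqref{eq:rate}. For $q=3$
the bracket in \eqref{eq:rate} is $(3\log3-2)+(8-3\log3)-2=4$.\qed

\begin{thebibliography}{99}

\bibitem{RD} J.~Ravi and B.~K. Dey, ``Broadcast function computation with
complementary side information,'' arXiv:1610.00867, 2016.

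\bibitem{RD2} J.~Ravi and B.~K. Dey, ``Function computation through a
bidirectional relay,'' arXiv:1609.07923, 2016.

\bibitem{SJ} H.~Sun and S.~A. Jafar, ``On the capacity of computation
broadcast,'' arXiv:1903.07597, 2019.

\bibitem{MKS} D.~Malak, V.~Kumar K.~P., and M.~R. Deylam Salehi,
``Graph-theoretic bounds for non-linear function computation broadcast,''
arXiv:2610.08202, 2026.

\bibitem{HB} C.~Heegard and T.~Berger, ``Rate distortion when side information
may be absent,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.

\bibitem{BZ} M.~Benammar and A.~Zaidi, ``Rate-distortion function for a
Heegard-Berger problem with two sources and degraded reconstruction sets,''
arXiv:1508.06434, 2015.

\bibitem{Wat} S.~Watanabe, ``The rate-distortion function for product of two
sources with side-information at decoders,'' arXiv:1105.2864, 2011.

\bibitem{HK} T.~S. Han and K.~Kobayashi, ``A dichotomy of functions $F(X,Y)$ of
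correlated sources $(X,Y)$ from the viewpoint of the achievable rate region,''
\emph{IEEE Trans. Inf. Theory}, vol.~33, 1987.

\bibitem{FL} U.~Feige and L.~Lov\'asz, ``Two-prover one-round proof systems:
their power and their problems,'' in \emph{Proc. STOC}, 1992.

\bibitem{LM} T.~Lee and R.~Mittal, ``Product theorems via semidefinite
programming,'' arXiv:0803.4206, 2008.

\bibitem{BHHRRS} B.~Barak, M.~Hardt, I.~Haviv, A.~Rao, O.~Regev, and D.~Steurer,
``Rounding parallel repetitions of unique games,'' in \emph{Proc. FOCS}, 2008.

\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than
mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, 1973.

\bibitem{PP} V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common
information with an application to secure two-party sampling,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{Kul} W.~Kulpa, ``The Poincar\'e--Miranda theorem,''
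\emph{Amer. Math. Monthly}, vol.~104, 1997.

\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}.
Cambridge University Press, 2011.

\bibitem{Par} S.~Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s}
lifting theorem,'' \emph{J. Funct. Anal.}, vol.~30, 1978.

\end{thebibliography}
\end{document}
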